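# Censored Dimension Reduction at Typical Subspaces in High Dimensions, without Linearity, Smoothing or a Censoring Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the central subspace of a right-censored failure time when the number of covariates $p$ grows and $p^{a_0}\le n\le p^{a_1}$, for any fixed $1<a_0\le a_1$. The covariate law is unknown and may be discrete; it satisfies moment, concentration and nondegeneracy conditions. Censoring is conditionally independent and, subject to positivity, may depend on all covariates in any way. The hazard link is bounded and measurable. With these components fixed, our results hold for all coefficient matrices outside a set of Gaussian measure smaller than every power of $1/p$. We first extend the Hall–Li theorem to all orders: in each risk set, the regression of the covariates on the indices is weakly within order $p^{-k/4}$ of a polynomial of degree $k$, and this exponent is sharp. We then give a polynomial-time estimator, using polynomials of sufficiently large fixed degree, with error of order $(p/n)^{1/2}$ whenever the link has generative leap exponent at most two. We find its exact asymptotic risk and prove asymptotic normality for all but a vanishing fraction of coordinates. If the link is also Lipschitz and bounded below, the risk can be brought within any factor $1+\gamma$ of the Bayes risk of an oracle who knows the link, the covariate law and the censoring law.

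**Keywords:** Counting process; Efficiency; Linearity condition; Random projection; Sufficient dimension reduction; Survival analysis.

## 1 Introduction

Let $T$ be a failure time and $X\in\mathbb R^p$ a vector of covariates. Sufficient dimension reduction supposes that the conditional hazard has the form
$$
\lambda(t\mid X)=\lambda_t(B^\top X),\qquad B\in\mathbb R^{p\times d},\tag{1}
$$
with an unknown link $\lambda$. The target is the central subspace, the column space of a minimal $B$.

Inverse regression (Li, 1991; Cook and Weisberg, 1991) is easy to compute, but it needs $E(X\mid B^\top X)$ to be linear. Li and Dong (2009) replace linearity by a parametric model, such as a polynomial, and Ma and Zhu (2012) replace it by kernel smoothing. For censored outcomes, Sun, Zhu, Wang and Zeng (2017) obtain counting process equations that need no censoring model. Their main estimators smooth the regression of $X$ on $B^\top X$ within each risk set. Their spectral estimator avoids smoothing by assuming that this regression is linear and that the covariance of the risk set changes only by a scalar over time. Covariate-dependent censoring can violate both conditions. They ask how to relax them, and whether second moments can also be used. Zhao, Ma and Lu (2017) obtain an efficient kernel estimator for fixed $p$, assuming four derivatives of the nuisance functions.

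When $p$ grows, the sharp results that we know of concern uncensored responses. They assume Gaussian or elliptical covariates (Lin et al., 2017; Eftekhari et al., 2019; Damian, Lee and Bruna, 2025). Yuan et al. (2023) allow other covariate densities, provided that they are known.

The usual defence of linearity is the theorem of Hall and Li (1993), that it holds approximately for most $B$ when $p$ is large. Leeb (2013) adds the conditional variance, and Steinberger and Leeb (2018) give error bounds. Approximate linearity does not suffice for efficient estimation. We show that its error can be of order $p^{-1/4}$, which exceeds the sampling error $(p/n)^{1/2}$ once $n\gg p^{3/2}$.

In this paper we show that, for most $B$, neither linearity nor smoothing is needed. The assumptions are given in Section 4: concentration of the covariates, positivity of follow-up, a bounded link, and a link and a law of covariates and censoring that are fixed before $B$.

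First, the polynomial model of Li and Dong holds automatically in each risk set, in a weak sense, with the sharp error $p^{-k/4}$ at degree $k$ (Theorem 1).

Second, ordinary polynomial regression may therefore replace the kernel smoother of Sun et al. For $p^{a_0}\le n\le p^{a_1}$ with $a_0>1$, this gives a polynomial-time estimator with error of order $(p/n)^{1/2}$. Its asymptotic risk depends on the covariates only through their second moments, and on censoring only through its marginal law (Theorem 2). The link may be discontinuous. It must have generative leap exponent at most two, a condition believed to be necessary for polynomial-time recovery at nearly linear sample sizes even with Gaussian covariates.

Third, for Lipschitz links bounded below, the risk approaches a lower bound that holds even when all nuisance functions are known (Theorem 3).

## 2 Proposed methods

### 2.1 Estimating equations with polynomial regression in the risk sets

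Follow-up ends at a fixed time $\tau$, so the censoring time satisfies $C\le\tau$. We assume that $T$ and $C$ are independent given $X$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Put $N(t)=I(Y\le t,\delta=1)$ and $Y(t)=I(Y\ge t)$.

Time integrals run over $[0,\tau]$ unless limits are shown. We write $\mathbb P_n$ for a sample average, $P_A$ for the projection onto the column space of $A$, and $v^{\otimes2}=vv^\top$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Fix integers $k,J\ge1$. Let $\mathcal P_k$ be the polynomials in $z$ of degree at most $k$. Let $\psi(t,z)$ list the monomials in $(t,z)$ of degree at most $J$. For a matrix $A$ with $p$ rows, let $\widehat m_{t,A}(A^\top X)$ be the least squares fit of $X$ by polynomials of degree at most $k$ in $A^\top X$, among the subjects at risk at time $t$. Define
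$$
\widehat\Psi(A)=\mathbb P_n\int\{X-\widehat m_{t,A}(A^\top X)\}\,\psi(t,A^\top X)^\top dN(t),\qquad
\widehat\Omega(A)=\mathbb P_n\int\psi(t,A^\top X)^{\otimes2}dN(t).
$$
These are estimating functions of the type used by Sun et al. (2017) and Zhao et al. (2017), with the smoother replaced by a regression of fixed dimension.

A *Newton step* replaces the span of $A$ by the span of $A+\widehat\Delta$, where
$$
\widehat\Delta=\mathop{\arg\min}_{\Delta:\,A^\top\Delta=0}\big\|\{\widehat\Psi(A)+\partial\widehat\Psi(A)\Delta\}\,\widehat\Omega(A)^{-1/2}\big\|_F\tag{2}
$$
and $\partial\widehat\Psi(A)\Delta$ is the derivative in direction $\Delta$. Both polynomial spaces are invariant under invertible linear changes of $z$. The new subspace therefore does not depend on the basis chosen for the old one.

### 2.2 Inverse regression for the initial value

Let $\bar X(t)$ and $\widehat C(t)$ be the sample mean and covariance in the risk set, and let $\widehat\Sigma=\mathbb P_nXX^\top$. Let $A$ be an orthonormal basis of the directions found so far. For each monomial $f$ of degree at most $J$, put
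$$
\begin{aligned}
\widehat a_f(t)&=\widehat\Sigma^{-1}\,\mathbb P_n\int_0^tf(A^\top X)\{X-\bar X(u)\}\,dN(u),\\
\widehat b_f(t)&=\widehat\Sigma^{-1}\Big(\mathbb P_n\int_0^tf(A^\top X)\big[\{X-\bar X(u)\}^{\otimes2}-\widehat C(u)\big]dN(u)\Big)\widehat\Sigma^{-1},\\
\widehat M&=P_A+\sum_f\int\{\widehat a_f(t)^{\otimes2}+\widehat b_f(t)^2\}\,dt .
\end{aligned}
$$
A *spectral step* replaces the span of $A$ by the span of the eigenvectors of $\widehat M$ whose eigenvalues exceed $1/\log p$.

At the first step $A$ is empty and $f=1$. Then $\widehat a_1$ is a cumulative form of the spectral statistic of Sun et al., and $\widehat b_1$ is its second-moment counterpart. Using earlier directions to find later ones follows Damian et al. (2025).

## 3 Implementation and algorithm

**Algorithm 1.** Input: the data and the degrees $k,J$.

1. Put $\ell=\lceil\log\log n\rceil$. Set aside $2\ell$ blocks of $\lfloor n/\log n\rfloor$ observations.
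2. Starting from the zero subspace, apply spectral steps, each on a new block. Stop when the dimension fails to increase, or after $\ell$ steps.
3. Apply $\ell$ Newton steps, each on a new block.
4. Apply one Newton step using all observations that were not set aside.

Output: the projection $\widehat P$ onto the final subspace.

A step is skipped if it requires the inverse of a singular matrix. Each step consists of linear least squares or an eigendecomposition, so the running time is polynomial in $n$ and $p$. The structural dimension is not an input.

## 4 Asymptotic normality and efficiency

We let $p\to\infty$ with $d$, $\tau$ and $\lambda$ fixed. For each $p$, the law of $(X,C)$ is chosen without reference to $B$. We measure sets of coefficient matrices by giving $B$ independent $N(0,1/p)$ entries. Its column space is then uniformly distributed, and $B^\top B$ is close to the identity.

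The symbol $E$ denotes expectation for given $B$, with $\|\cdot\|_q$ the corresponding $L^q$ norm, and $E_B$ averages over $B$. Write
$$
Z=B^\top X,\qquad\Sigma=E(XX^\top),\qquad G_t(x)=\mathrm{pr}(C\ge t\mid X=x),\qquad\bar G_t=\mathrm{pr}(C\ge t).
$$

**Assumption 1.** There are constants $L_q<\infty$, $c_0>0$ and $0<\nu\le1/4$, not depending on $p$, such that $\mathrm{cov}(X)\succeq c_0I$ and
$$
\|v^\top X\|_q\le L_q|v|,\qquad\big\||X|^2-p\big\|_q\le L_q\,p^{1/2},\qquad\mathrm{var}(X^\top MX)\le L_2\,p^{2-4\nu}\|M\|^2
$$
for all $q\ge2$, all vectors $v$ and all symmetric matrices $M$.

**Assumption 2.** The link $\lambda$ is measurable and bounded, and $G_\tau(X)\ge c_0$ almost surely.

Call a measurable $g$ on $\mathbb R^d$ a *test function* if it does not depend on $B$ and $|g(z)|\le r(1+|z|)^r$ for a constant $r$. Bounds involving $g$ depend on it only through $r$.

**Theorem 1 (Polynomial regression to all orders).** *Suppose that Assumptions 1 and 2 hold, and fix $k\ge1$. For each $t\le\tau$ there is a polynomial $m_t:\mathbb R^d\to\mathbb R^p$ of degree at most $k$, with coefficients depending on $B$, that satisfies (i) and (ii).*

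*(i) For every test function $g$ and every $q\ge2$, uniformly in $t$,*
$$
\Big(E_B\big|E[Y(t)\,g(Z)\{X-m_t(Z)\}]\big|^q\Big)^{1/q}=O(p^{-k/4}).
$$

*(ii) Suppose also that $E(|X-X'|^2/p)^{-d}=O(1)$, where $X'$ is an independent copy of $X$. Then, for Gaussian $B$ and $X$ drawn from the risk set,*
$$
\big|E\{X\mid Y(t)=1,Z\}-m_t(Z)\big|=O_p(p^{-k/4}).
$$

*(iii) The exponent in (i) is sharp for every $k$. For $d=1$ and the covariates of Example 3, there is $c>0$ such that, with probability tending to one over $B$, every polynomial $m$ of degree at most $k$ has*
$$
\max_{0\le j\le k+1}\big|E[Z^j\{X-m(Z)\}]\big|\ge c\,p^{-k/4}.
$$

The remaining results are stated through a *reference experiment*, whose expectation is $E^*$. In it, $Z$ is standard normal with density $\phi$, the failure time has hazard $\lambda_t(Z)$, and $C$ is independent of both, with survival function $\bar G$. Put
$$
S_t(z)=\exp\Big\{-\int_0^t\lambda_u(z)\,du\Big\},\qquad\langle g\rangle_t=\int g\,S_t\,\phi\,dz .
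$$

**Assumption 3.** In the reference experiment, there is no subspace $U\ne\mathbb R^d$ such that, given $P_UZ$ and $\min(T,\tau)$, the component of $Z$ in $U^\perp$ almost surely has mean zero and identity covariance on $U^\perp$.

This assumption concerns $\lambda$ alone, and it implies that $\lambda$ uses all $d$ indices. It says that the response $\min(T,\tau)$ has generative leap exponent at most two in the sense of Damian et al. (2025), because a subspace violating it contains every subspace reached by leaps of order one or two. When it fails, their Theorem 1 shows that low-degree polynomials fail at an associated detection problem for $n\le p^{3/2-\gamma}$, $\gamma>0$, with Gaussian covariates and $C\equiv\tau$. This is evidence, though not proof, that no polynomial-time method covers more links throughout our range of $n$.

Let $\Pi_t$ be the projection onto $\mathcal P_k$ in $L^2(S_t\phi)$, and let $\pi_t=\Pi_t(\lambda_t\psi)$. With $\nabla$ acting on $z$, define
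$$
D_t=\langle\lambda_t\nabla\psi^\top-\nabla\pi_t^\top\rangle_t,\qquad D=\int\bar G_tD_t\,dt,\qquad\Omega=\int\bar G_t\langle\lambda_t\psi^{\otimes2}\rangle_t\,dt,
$$
$$
\chi=\int\psi(t,Z)\,dN(t)-\int\pi_t(Z)Y(t)\,dt,\qquad\Lambda=(D\Omega^{-1}D^\top)^{-1}D\Omega^{-1},\qquad W=\Lambda E^*(\chi^{\otimes2})\Lambda^\top .
$$
No derivative of $\lambda$ appears in these definitions.

**Theorem 2 (Risk and asymptotic normality).** *Suppose that Assumptions 1–3 hold and that $p^{a_0}\le n\le p^{a_1}$, where $1<a_0\le a_1$. Fix an integer $k>2(a_1-1)$. There is $J_0$, depending on $\lambda$, $k$ and the constants in the assumptions, such that the following holds for each fixed $J\ge J_0$.*

*The matrix $W$ is well defined and bounded in $p$. There are sets $\mathcal B_p$, with $\mathrm{pr}(B\notin\mathcal B_p)=O(p^{-r})$ for every $r$, such that uniformly over $B\in\mathcal B_p$:*

*(i) $\mathrm{pr}(\mathrm{rank}\,\widehat P\ne d)=O(p^{-r})$ for every $r$;*

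*(ii) the risk is*
$$
E\|\widehat P-P_B\|_F^2=\frac{2\,\mathrm{tr}(\Sigma^{-1})}{n}\{\mathrm{tr}(W)+o(1)\}=O(p/n);
$$

*(iii) the bounded-Lipschitz distance between $N(0,W)$ and the law of the $j$th row of $\{n/(\Sigma^{-1})_{jj}\}^{1/2}(\widehat PB-B)$, averaged over $j=1,\dots,p$, tends to zero.*

For example, cubic regression suffices whenever $a_1<5/2$.

**Theorem 3 (Oracle efficiency).** *Under the assumptions of Theorem 2, suppose that $\lambda_t(z)$ is bounded away from zero and is Lipschitz in $z$, uniformly in $t$. Put*
$$
\mathcal I=\int\bar G_t\big\langle(\nabla\lambda_t)^{\otimes2}/\lambda_t\big\rangle_t\,dt .
$$

*(i) As $\min(k,J)\to\infty$, $W-\mathcal I^{-1}\to0$ uniformly in $p$.*

*(ii) Every estimator $\widetilde P$ with values in the rank-$d$ orthogonal projections, even one that uses $\lambda$ and the law of $(X,C)$, satisfies*
$$
E_BE\|\widetilde P-P_B\|_F^2\ge\frac{2\,\mathrm{tr}(\Sigma^{-1})}{n}\{\mathrm{tr}(\mathcal I^{-1})-o(1)\}.
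$$

*Consequently, for every $\gamma>0$ there are fixed $k$ and $J$ for which the Bayes risk of Algorithm 1 is eventually at most $1+\gamma$ times that of the oracle.*

## 5 Examples

**Example 1 (Covariates).** Let $X=HX_0$, where the singular values of $H$ are bounded above and below and $\mathrm{tr}(HH^\top)=p$. Assumption 1 holds with $\nu=1/4$ if $X_0$ has independent standardized coordinates with bounded moments of each order. This includes balanced binary covariates.

It also holds for every isotropic log-concave $X_0$. Klartag and Lehec (2025) prove that $\mathrm{var}|X_0|^2\le Kp$ for a universal $K$. Their bound applies to every projection of $X_0$, and a matrix between $0$ and $I$ is an average of projections. Higher moments follow because all moments of a polynomial of fixed degree are comparable under a log-concave law (Carbery and Wright, 2001).

**Example 2 (Links).** For $d=1$, Assumption 3 holds if some $S_t(z)$ is nonconstant and monotone in $z$, or in $|z|$. In the first case $\langle z\rangle_t\ne0$, and in the second $\langle z^2-1\rangle_t\ne0$. This covers proportional hazards with any bounded, nonconstant link that is monotone or symmetric and U-shaped, including threshold effects.

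**Example 3 (Interactions).** Let $u$ be uniform on the unit sphere of $\mathbb R^s$, and put
$$
X=\kappa_s(uu^\top-I/s),\qquad\kappa_s^2=s(s+2)/2 .
$$
Regard $X$ as a vector in the space of symmetric matrices of trace zero, whose dimension is $p=(s+2)(s-1)/2$. Assumption 1 holds with $\nu=1/8$. This law attains the bound of Theorem 1 for every $k$.

**Example 4 (Exceptional subspaces).** Let $X$ be uniform on $\{-1,1\}^p$, and let the hazard depend on the sign of one index. The coefficient vectors $(1,0,\dots,0)$ and $(0.8,0.6,0,\dots,0)$ generate the same data, so some $B$ must be excluded. For fixed $p$, almost every $B$ has a neighbourhood that generates the same data, so some upper limit on $n$ is also necessary.

## 6 Discussion

Under our assumptions, the regression in each risk set is polynomial to any prescribed order of accuracy at a typical subspace. This is why a fixed number of terms can replace smoothing. Censoring can still move the mean of the risk set by a vector of order one outside the central subspace, and centring within risk sets removes that effect.

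The main restriction is that the law of $(X,C)$ is fixed before $B$. The results do not cover censoring tailored to the true indices, or very sparse coefficient vectors. The degree $J_0$ depends on the link, and we have not given a rule for choosing it from the data. The regime $n\asymp p$ and the finite-sample performance of the method also remain to be studied.

# Supplementary Material

## A Conventions and standard inequalities

The constants $K<\infty$ and $c>0$ may change between lines and do not depend on $p$. A function of $B$ is $O_*(u)$ if each of its $L^q$ norms over $B$ is $O(u)$. We write $\approx$ when a difference is $O_*(p^{-\nu}\log p)$ in operator norm. For polynomials, these notations refer to the coefficients. All such bounds below are uniform in $t$, so Minkowski's inequality extends them to integrals over $t$.

Let $E^t$ denote expectation given $C\ge t$. On functions of $X$, it weights by $w=G_t/\bar G_t\in[c_0,1/c_0]$, and
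$$
E\{Y(t)f(X)\}=\bar G_tE^t\{S_t(Z)f(X)\},\qquad E\{f(X)\,dN(t)\}=E\{Y(t)\lambda_t(Z)f(X)\}\,dt .
$$

We use four standard facts, with $q\ge2$.

* **(F1)** A Hilbert-valued polynomial of fixed degree in Gaussian variables has $L^q$ norm at most a dimension-free constant times its $L^2$ norm (Janson, 1997).
* **(F2)** For symmetric $p\times p$ matrices $M_i$ and $b\sim N(0,I/p)$, the $L^q$ norm of $\|\sum_ib_iM_i\|$ is at most $K_q(\log p/p)^{1/2}\sup_{|v|=1}(\sum_i|M_iv|^2)^{1/2}$ (Tropp, 2015, Theorem 4.1.1).
* **(F3)** Let $Q_i$ be independent centred $r_1\times r_2$ matrices of norm at most $R$, with $\|\sum EQ_iQ_i^\top\|$ and $\|\sum EQ_i^\top Q_i\|$ at most $\sigma^2$. Then $\mathrm{pr}(\|\sum Q_i\|\ge x)\le(r_1+r_2)\exp\{-x^2/(2\sigma^2+2Rx/3)\}$ (Tropp, 2015, Theorem 6.1.1).
* **(F4)** Hilbert-valued martingale differences satisfy $\|\sum d_i\|_q^2\le K_q\sum\|d_i\|_q^2$, by Burkholder's inequality.

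## B Proof of Theorem 1

Averaging over $B$ by means of two independent copies of $X$ is a device of Diaconis and Freedman (1984) and Hall and Li (1993). The next lemma extracts cancellation of every order from it.

**Lemma 1.** *If a test function $g$ is orthogonal in $L^2(\phi)$ to all polynomials of degree less than $l$, then*
$$
\big\|E^t\{g(Z)X^{\otimes j}\}\big\|_F=O_*(p^{(j-l)/4}),\qquad j=0,1,2 .
$$

*Proof.* Given $X$ and an independent copy $X'$, the pair $(Z,Z')=(B^\top X,B^\top X')$ is Gaussian with covariance
$$
\begin{pmatrix}1+a&\rho\\ \rho&1+a'\end{pmatrix}\otimes I_d,\qquad a=\frac{|X|^2}p-1,\quad a'=\frac{|X'|^2}p-1,\quad\rho=\frac{X^\top X'}p .
$$
By Assumption 1, every $L^q$ norm of $\theta=\max(|a|,|a'|,|\rho|)$ is $O(p^{-1/2})$.

Put $\kappa(a,a',\rho)=E_B\{g(Z)g(Z')\}$. On $\theta\le1/4$ we can differentiate the Gaussian density $\varphi$ of the pair, so $\kappa$ has bounded derivatives of each order. The density satisfies
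$$
\partial_a\varphi=\tfrac12\nabla_z\!\cdot\!\nabla_z\varphi,\qquad\partial_{a'}\varphi=\tfrac12\nabla_{z'}\!\cdot\!\nabla_{z'}\varphi,\qquad\partial_\rho\varphi=\nabla_z\!\cdot\!\nabla_{z'}\varphi .
$$
Hence $\partial_a^i\partial_{a'}^{i'}\partial_\rho^{i''}\kappa(0)$ is a linear combination of products of Hermite coefficients of $g$, of degrees $2i+i''$ and $2i'+i''$. It vanishes unless both degrees are at least $l$, which forces $i+i'+i''\ge l$. Taylor's theorem gives $|\kappa|\le K\theta^l$ for $\theta\le1/4$. The growth bound on $g$ then gives $|\kappa|\le K\theta^l(1+\theta)^r$ everywhere. Therefore
$$
E_B\big\|E^t\{g(Z)X^{\otimes j}\}\big\|_F^2=E\{w(X)w(X')(X^\top X')^j\kappa\}\le Kp^{(j-l)/2}.
$$

For higher moments, split $g$ into its Hermite terms of degree less than $l'$ and a remainder. Fact (F1) applies to the first part. The contribution of the remainder has $L^2$ norm $O(p^{(j-l')/4})$ and, trivially, $L^{2q}$ norm $O(p)$. Interpolation with $l'$ large gives the claim in $L^q$. ∎

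*Proof of (i).* Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials. For $0\le j\le k$, put
$$
f_j(z)=\sum_{|\alpha|=j}E^t\{\mathsf h_\alpha(Z)\}\mathsf h_\alpha(z),\qquad F_j(z)=\sum_{|\alpha|=j}E^t\{X\mathsf h_\alpha(Z)\}\mathsf h_\alpha(z).
$$
Then $f_0=1$, and $F_0=\mu_t:=E^tX$ is bounded. For $j\ge1$, Lemma 1 gives $f_j=O_*(p^{-j/4})$ and $F_j=O_*(p^{(1-j)/4})$. Define recursively
$$
m^{(j)}=F_j-\sum_{i<j}m^{(i)}f_{j-i},\qquad m_t=\sum_{j\le k}m^{(j)} .
$$
By induction, $m^{(j)}$ has degree at most $j$ and is $O_*(p^{(1-j)/4})$ for $j\ge1$. With $f=\sum_{j\le k}f_j$ and $F=\sum_{j\le k}F_j$, we get
$$
m_tf-F=\sum_{i,j\le k,\ i+j>k}m^{(i)}f_j=O_*(p^{-k/4}).\tag{3}
$$

Apply Lemma 1 with $l=k+1$ to the Hermite remainders of $g$, and of $g$ times each monomial. This gives
$$
E^t\{g(Z)X\}=\int gF\phi+O_*(p^{-k/4}),\qquad E^t\{g(Z)m_t(Z)\}=\int g\,m_tf\phi+O_*(p^{-k/4}).
$$
Subtract, use (3), and replace $g$ by $gS_t$. ∎

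*Proof of (ii).* For $\xi\in\mathbb R^d$, let $g_\xi(z)$ be $e^{\mathrm i\xi^\top z}$ minus its Hermite terms of degree at most $k$. Those terms equal $e^{-|\xi|^2/2}$ times a polynomial in $(\xi,z)$. Thus
$$
\kappa_\xi:=E_B\{g_\xi(Z)\overline{g_\xi(Z')}\}=e^{-|\xi|^2(2+a+a'-2\rho)/2}+e^{-|\xi|^2/2}R_\xi .
$$
Here $R_\xi$ is a sum of polynomials in $(\xi,a,a',\rho)$, each multiplied by $e^{-(1+a)|\xi|^2/2}$, $e^{-(1+a')|\xi|^2/2}$ or $e^{-|\xi|^2/2}$.

On $\theta\le1/4$, the derivatives of $\kappa_\xi$ of order $k+1$ are at most $Ke^{-|\xi|^2/4}$. Those of lower order vanish at the origin, as in Lemma 1. Since $2+a+a'-2\rho=|X-X'|^2/p$, for all $\theta$ we have
$$
\int|\kappa_\xi|\,d\xi\le K\theta^{k+1}\big\{(1+\theta)^K+(|X-X'|^2/p)^{-d/2}\big\}.
$$
The two-copy identity and the Cauchy–Schwarz inequality now give
$$
E_B\int\big|E^t\{g_\xi(Z)X^{\otimes j}\}\big|^2d\xi\le Kp^{-k/2},\qquad j=0,1 .
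$$

By Plancherel's theorem, the measures $E^t\{I(Z\in\cdot)\}$ and $E^t\{XI(Z\in\cdot)\}$ have densities within $O_p(p^{-k/4})$ of $f\phi$ and $F\phi$ in $L^2(dz)$. Together with (3), this shows that for each fixed $R$,
$$
E^t\big[|E^t(X\mid Z)-m_t(Z)|\,I(|Z|\le R)\big]=O_p(p^{-k/4}).
$$
Apply Markov's inequality and the tightness of $Z$. Passing to the risk set reweights by a bounded function of $Z$, which leaves the conditional law given $Z$ unchanged. ∎

*Proof of (iii).* Write $u=y/|y|$ with $y$ standard normal, so that $u$ and $|y|$ are independent. Moments of $u^\top Vu$ are then moments of $y^\top Vy$ divided by moments of $|y|^2$. It follows that $X$ is isotropic and that its unit linear forms have bounded moments. Also $|X|^2=p$. A quadratic form in $X$ of unit operator norm is $Ks^2$-Lipschitz in $u$. By the Poincaré inequality on the sphere, its variance is $O(s^3)=O(p^{3/2})$. This verifies Assumption 1.

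Here $B$ is a symmetric Gaussian matrix of trace zero, and $Z=\kappa_su^\top Bu$. By Wick's formula, $E\{yy^\top(y^\top By)^j\}$ equals $2^jj!\,B^j$ plus a linear combination of lower powers of $B$. Since $\kappa_s^{j+1}\asymp E|y|^{2j+2}$, the matrix $E(XZ^j)$ is a polynomial in $B$ of degree $j$ whose leading coefficient is bounded away from zero, for each $j\ge1$.

Let $o$ be the monic orthogonal polynomial of degree $k+1$ for the law of $Z$. By Lemma 1, its coefficients are bounded with probability tending to one. For every $m$ of degree at most $k$,
$$
\big|E[o(Z)\{X-m(Z)\}]\big|=|E\{o(Z)X\}|\ge c\min_{\deg f\le k}\|B^{k+1}-f(B)\|_F .
$$
By Wigner's theorem, the spectral moments of $s^{1/2}B$ converge in probability to those of a semicircle law. The last minimum is therefore of order $s^{1/2}s^{-(k+1)/2}\asymp p^{-k/4}$. ∎

## C Population calculations

Put $\Gamma=\Sigma B$ and $V_t=\mathrm{cov}(X\mid C\ge t)-\Gamma\Gamma^\top$.

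**Lemma 2.** *(a) For every scalar random variable $\omega$, $\|E\{\omega(XX^\top-\Sigma)\}\|_F\le Kp^{1/2-\nu}\|\omega\|_2$.*

*(b) For every test function $g$,*
$$
E^tg(Z)\approx\int g\phi,\qquad E^t\{g(Z)X\}\approx\int g\,(\mu_t+\Gamma z)\phi,\qquad E^t\{g(Z)XX^\top\}\approx\int g\,\{V_t+(\mu_t+\Gamma z)^{\otimes2}\}\phi .
$$

*(c) Uniformly over unit vectors $v$ with $B^\top v=0$, we have $v^\top V_tv\ge c_0^2-O_*(p^{-\nu})$.*

*Proof.* (a) Call the matrix $M$. Assumption 1 gives $\|M\|\le K\|\omega\|_2$, and then
$$
\|M\|_F^2=\mathrm{cov}(\omega,X^\top MX)\le Kp^{1-2\nu}\|\omega\|_2^2 .
$$

(b) By (a) with $\omega=w$,
$$
E^t(XX^\top)B=\Gamma+O_*(p^{-\nu}).\tag{4}
$$
This and Lemma 1 give the first two relations. The third is exact for constant $g$, and it follows from Lemma 1 when $g$ is orthogonal to $\mathcal P_2$. It remains to treat Hermite polynomials of degrees one and two.

Let $b\sim N(0,I/p)$, let $\omega$ be a function of $X$ that does not depend on $b$, and put $\mu_\omega=E(\omega X)$. Consider
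$$
M(b)=E\{\omega\,(b^\top X)XX^\top\}-\Sigma b\mu_\omega^\top-\mu_\omega b^\top\Sigma .
$$
For a unit vector $v$, the linear map $b\mapsto M(b)v$ has matrix $E\{\omega(v^\top X)(XX^\top-\Sigma)\}-\mu_\omega v^\top\Sigma$. By (a), its Frobenius norm is at most $Kp^{1/2-\nu}\|\omega\|_4$. So (F2) gives $\|M(b)\|=O_*(p^{-\nu}\log p)\|\omega\|_4$. Taking $\omega=w$ settles degree one.

Next take $\omega=w\,b'^\top X$, with $b'$ an independent copy of $b$. Using (4), we obtain
$$
\mathcal K(b,b'):=E^t\{(b^\top X)(b'^\top X)XX^\top\}-\Sigma(bb'^\top+b'b^\top)\Sigma\approx0 .
$$
This settles $g=z_iz_j$ for $i\ne j$. Because $\mathcal K$ is symmetric and bilinear,
$$
\mathcal K(b,b)-\mathcal K(b',b')=2\,\mathcal K\Big(\frac{b+b'}{\sqrt2},\frac{b-b'}{\sqrt2}\Big)\approx0 .
$$
By Jensen's inequality, $\mathcal K(b,b)$ is approximated in the same sense by its mean over $b$. That mean is $E^t(|X|^2XX^\top)/p-2\Sigma^2/p\approx E^t(XX^\top)$. This settles $g=z_i^2-1$.

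(c) Both $B^\top\mu_t$ and $B^\top\Gamma-I$ are $O_*(p^{-1/2})$, so (4) gives $V_tB=O_*(p^{-\nu})$. Put $v'=v-B\Gamma^\top v$. Then $|v'|\ge1$ and $\Gamma^\top v'=O_*(p^{-1/2})$. Hence
$$
v^\top V_tv=\mathrm{var}(v'^\top X\mid C\ge t)+O_*(p^{-\nu}).
$$
The variance is at least $c_0^2$, because $w\ge c_0$. ∎

We next verify the two rank conditions needed by the algorithm. Let $\bar z_t$ and $C_t$ be the mean and covariance of the density proportional to $S_t\phi$. Put
$$
\alpha_f(t)=\langle\lambda_tf\,(z-\bar z_t)\rangle_t,\qquad\beta_f(t)=\big\langle\lambda_tf\,\{(z-\bar z_t)^{\otimes2}-C_t\}\big\rangle_t .
$$
For a subspace $U$, let $U^+$ be the smallest subspace that contains $U$ and, for almost every $t$, contains $\alpha_f(t)$ and the columns of $\beta_f(t)$. Here $f$ ranges over polynomials in $P_Uz$ of degree at most $J$.

**Lemma 3.** *(a) For all large $J$, iterating $U\mapsto U^+$ from the zero subspace increases the dimension at each step until it reaches $d$.*

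*(b) There are bounded positive semidefinite matrices $Q_t$, with $\int Q_t\,dt$ positive definite, that have the following property. For every $\gamma>0$ and all large $J$, some matrix $F$ satisfies $\int\|D_tF-Q_t\|\,dt\le\gamma$.*

*Proof.* We use $d\langle g\rangle_t/dt=-\langle\lambda_tg\rangle_t$ for almost every $t$.

(a) First allow polynomials of all degrees. Suppose that $U^+=U\ne\mathbb R^d$, and let $v\perp U$. The derivatives of $\bar z_t$ and $C_t$ are $-\alpha_1(t)/\langle1\rangle_t$ and $-\beta_1(t)/\langle1\rangle_t$. So $v^\top\bar z_t=0$ and $C_tv=v$ for all $t$. For general $f$, it follows that
$$
\langle\lambda_tf\,v^\top z\rangle_t=0,\qquad\langle\lambda_tf\,(zz^\top v-v)\rangle_t=0 .
$$
Polynomials are dense in $L^2(\phi)$, and $\lambda_tS_t\phi$ is the density of $(T,Z)$ on $T<\tau$. Thus $v^\top Z$ and $ZZ^\top v-v$ have conditional mean zero given $(P_UZ,T)$ on that event. They also have conditional mean zero given $P_UZ$ alone. By subtraction, the same holds given $P_UZ$ and $T\ge\tau$. This contradicts Assumption 3.

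The resulting chain has at most $d$ steps, each generated by finitely many polynomials. Every large $J$ therefore reproduces it.

(b) Define $s_t\in\mathcal P_k^d$ by $\langle s_tf\rangle_t=\langle\nabla f\rangle_t$ for all $f\in\mathcal P_k$. This is the score-matching equation of Hyvärinen (2005), and $s_0(z)=z$. For any polynomial $f$, put
$$
\mathsf d_t(f)=\langle\lambda_t(\nabla f-s_tf)\rangle_t .
$$
Since $\langle\nabla\pi_t^\top\rangle_t=\langle s_t\lambda_t\psi^\top\rangle_t$, the columns of $D_t$ are the vectors $\mathsf d_t\{\psi_j(t,\cdot)\}$. The coefficients of $s_t$ are Lipschitz in $t$, and differentiating its definition gives
$$
\langle f\,\partial_ts_t\rangle_t=-\mathsf d_t(f),\qquad f\in\mathcal P_k .
$$

Suppose that a unit vector $v$ has $v^\top\mathsf d_t(f)=0$ for every polynomial $f$ and almost every $t$. The last identity shows that $v^\top s_t=v^\top z$ for all $t$. Hence
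$$
\int\lambda_tS_t\,(v^\top\nabla f-f\,v^\top z)\,\phi\,dz=0
$$
for every $f$. So every Hermite coefficient of $\lambda_tS_t$ with positive degree in $v^\top z$ vanishes, and $\lambda_tS_t$ does not depend on $v^\top z$. This contradicts Assumption 3 with $U=v^\perp$.

There are therefore finitely many $f_i$ such that $Q_t=\sum_i\mathsf d_t(f_i)^{\otimes2}$ has a positive definite integral. Approximate each bounded function $t\mapsto\mathsf d_t(f_i)$ in $L^1$ by a vector polynomial $\rho_i(t)$. For large $J$, choose $F$ with $\psi^\top F=\sum_if_i\rho_i^\top$. Then $D_tF=\sum_i\mathsf d_t(f_i)\rho_i(t)^\top$, which is as close to $Q_t$ as required. ∎

Let $h$ list the monomials of $\mathcal P_k$. Evaluating $h$ and $\psi$ at $A^\top X$, define
$$
H_t=E\{Y(t)hh^\top\},\qquad\Theta_t=E\{Y(t)Xh^\top\}H_t^{-1},\qquad e_t=X-\Theta_th,\qquad\Psi(A)=E\int e_t\psi^\top dN(t).
$$
Let $\pi_{t,A}$ be the polynomial obtained by regressing $\lambda_t(Z)\psi$ on $h$ in the population risk set.

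From now on we restrict to $B$ for which $\|B^\top B-I\|\le1/2$ and $E\{h(Z)h(Z)^\top\}\succeq cI$. By Lemma 2, this excludes probability $O(p^{-r})$ for every $r$. In a fixed neighbourhood of such a $B$, positivity makes $H_t^{-1}$ bounded uniformly in $t$. There, $\Theta_t$, $\pi_{t,A}$, $\Psi$ and their first two derivatives in $A$ are bounded independently of $p$. Indeed, after pairing with unit directions, every expectation involved is that of a bounded factor times a fixed number of linear forms in $X$.

**Lemma 4.** *We have $\Psi(B)=O_*(p^{-k/4})$. The operator $\mathbf D=\partial\Psi(B)$ satisfies, uniformly over $\|\Delta\|_F\le1$,*
$$
\mathbf D\Delta\approx\int\bar G_tV_t\,\Delta\,D_t\,dt .\tag{5}
$$

*Proof.* Set $A=B$. Theorem 1(i), applied to the entries of $h$, shows that $\Theta_th-m_t=O_*(p^{-k/4})$. Lemma 2(b) shows that $\Theta_th\approx\mu_t+\Gamma z$ and $\pi_{t,B}\approx\pi_t$. For every test function $g$, it follows that
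$$
E\{Y(t)g(Z)e_t\}=O_*(p^{-k/4}),\qquad E\{Y(t)g(Z)e_tX^\top\}\approx\bar G_t\langle g\rangle_tV_t .\tag{6}
$$
The first relation, with $g=\lambda_t\psi_j$, bounds $\Psi(B)$.

By the normal equations, for every $A$,
$$
\Psi(A)=\int E\big[Y(t)\,e_t\,\{\lambda_t(Z)\psi(t,A^\top X)-\pi_{t,B}(A^\top X)\}^\top\big]dt .
$$
Differentiate at $A=B$, keeping $Z$ fixed. By (6), the derivative of the braces contributes the right side of (5).

It remains to treat the derivative of $e_t$. Let $r_t$ be the value of the braces at $A=B$. The term containing $(\partial\Theta_t\Delta)h$ contributes zero, since $E\{Y(t)hr_t^\top\}=0$. The other term is the Jacobian of $z\mapsto\Theta_th(z)$ applied to $\Delta^\top X$, and this Jacobian is $\approx\Gamma$. Its contribution is therefore $\approx-\Gamma\Delta^\top E\{Y(t)Xr_t^\top\}$. Finally, $E\{Y(t)Xr_t^\top\}=E\{Y(t)e_tr_t^\top\}\approx0$ by (6). ∎

## D Proof of Theorem 2

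**The set $\mathcal B_p$.** Choose $J_0$ from Lemma 3, with $\gamma$ small enough for (7) below, and fix $J\ge J_0$. The proof uses finitely many of the preceding $O_*$ bounds, integrated over $t$. Let $\mathcal B_p$ be the set on which they hold after multiplication by a sufficiently small fixed power of $p$. By Markov's inequality, its complement has probability $O(p^{-r})$ for every $r$.

Fix $B\in\mathcal B_p$ and put $\varepsilon=(p/n)^{1/2}$. The conditions on $n$ and $k$ give $\varepsilon\le p^{-c}$ and $\|\Psi(B)\|_F\le p^{-c}\varepsilon$.

If $B^\top\Delta=0$, then (5) and Lemmas 2(c) and 3(b) give
$$
\mathrm{tr}\{\Delta^\top(\mathbf D\Delta)F\}\ge c_0^3\int\mathrm{tr}(\Delta Q_t\Delta^\top)\,dt-\{K\gamma+o(1)\}\|\Delta\|_F^2 ,
$$
where $K$ does not depend on $J$. Therefore
$$
\|\mathbf D\Delta\|_F\ge c\|\Delta\|_F\qquad(B^\top\Delta=0).\tag{7}
$$
Similarly, $DF=\int\bar G_tQ_t\,dt+O(\gamma)$ has a bounded inverse. The matrix $\Omega$ has a bounded inverse because $\lambda$ is not zero almost everywhere and a nonzero polynomial vanishes only on a null set. Thus $\Lambda$ and $W$ are bounded.

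**Sampling errors.** Write $\xi\prec u$ if $\mathrm{pr}(\|\xi\|>p^\gamma u)=O(p^{-r})$ for all $\gamma,r>0$. This notation absorbs the logarithm in the block size. Each step uses new data, so we condition on its input $A$.

Let $Q$ be a matrix function of one observation, with dimensions $O(p)$. Suppose that every $L^q$ norm of $\|Q\|$, as well as $\|EQQ^\top\|$ and $\|EQ^\top Q\|$, is $O(p)$. Then
$$
\sup_{\mathcal H}\big\|(\mathbb P_n-E)\{Q\,I(Y\in\mathcal H)\}\big\|\prec\varepsilon,\tag{8}
$$
where $\mathcal H$ ranges over half-lines. To prove this, truncate $Q$ at norm $p^{1+\gamma}$. Apply (F3) to a grid of $O(n)$ open and closed half-lines that brackets every half-line to within probability $1/n$. Each bracket contains $\prec1$ observations and contributes $\prec p/n\le\varepsilon$. For scalars with bounded moments, the same argument gives $n^{-1/2}$ in place of $\varepsilon$.

By Assumption 1, (8) applies to $X$, to $XX^\top$, to outer products of $X$ with bounded vectors, and to bounded matrices, each multiplied by a scalar with bounded moments. In particular, $\sup_{|v|=1}\mathbb P_n(v^\top X)^2\prec1$.

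The sample versions $\widehat\Theta_t$, $\partial\widehat\Theta_t$, $\bar X(t)$ and $\widehat C(t)$ are smooth functions of such averages. They differ from their population values by $\prec\varepsilon$, uniformly in $t$. Substitute the population values in $\widehat a_f$, $\widehat b_f$ and $\partial\widehat\Psi$. Each resulting error contains at most one factor of $X$ apart from polynomials in $A^\top X$, so it is $\prec\varepsilon$ by the Cauchy–Schwarz inequality. What remains consists of averages covered by (8). Hence
$$
\widehat a_f(t),\ \widehat b_f(t),\ \widehat\Omega(A)\ \text{and}\ \partial\widehat\Psi(A)\ \text{differ from their population values by}\ \prec\varepsilon .\tag{9}
$$
Here the first two bounds are uniform in $t$, and the last is for $A$ near $B$.

**Spectral steps.** Suppose that $\|A-BR\|\le p^{-c}$, where $R$ is an orthonormal basis of a subspace $U$ in the chain of Lemma 3(a). This holds at the first step. Lemma 2(b) and (9) give, with errors $\prec p^{-c}$,
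$$
\widehat a_f(t)=B\int_0^t\bar G_u\alpha_f(u)\,du,\qquad\widehat b_f(t)=B\Big\{\int_0^t\bar G_u\beta_f(u)\,du\Big\}B^\top .
$$
On the right, $f$ is evaluated at $R^\top z$. The terms $\mu_u$ and $V_u$ cancel through the centring in each risk set. So $\widehat M-BM_UB^\top\prec p^{-c}$ for a positive semidefinite matrix $M_U$ with range $U^+$.

The positive eigenvalues of $M_U$ are bounded below uniformly in $\bar G$. Indeed, $1/\bar G$ is monotone and bounded, so integration by parts gives
$$
\sup_t\Big|\int_0^tg\,du\Big|\le K\sup_t\Big|\int_0^t\bar G_u\,g\,du\Big|.
$$
Apply this to $g=v^\top\alpha_f$ and $g=\beta_fv$. The primitives are uniformly Lipschitz, so a lower bound on their supremum gives one on their $L^2$ norm. Compactness makes the bound uniform over $R$ and over unit $v\in U^+$.

By the Weyl and Davis–Kahan inequalities, the step selects $\dim U^+$ eigenvectors. Their span is within $p^{-c}$ of $BU^+$, for a possibly smaller $c$. By Lemma 3(a), the spectral stage stops after at most $d+1$ steps. Except with probability $O(p^{-r})$, it returns a subspace of dimension $d$ within $p^{-c}$ of the truth. Newton steps preserve the dimension, so (i) follows.

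**Newton steps.** Take as basis $A$ the projection of $B$ onto the current subspace. Then $A^\top(B-A)=0$. Put $\eta=\|B-A\|_F$, and suppose that $\eta\le p^{-c}$. Define
$$
\zeta_A=\int e_t\{\psi^\top dN(t)-Y(t)\,\pi_{t,A}^\top\,dt\},\qquad\widehat{\mathsf K}_t=\mathbb P_n\int_0^th\psi^\top dN,\qquad\mathsf K_t=E\widehat{\mathsf K}_t .
$$
Then $E\zeta_A=\Psi(A)$, and, with $\widehat H_t$ the sample version of $H_t$,
$$
\widehat\Psi(A)=\mathbb P_n\int e_t\psi^\top dN-\int\mathbb P_n\{Y(t)e_th^\top\}\,\widehat H_t^{-1}\,d\widehat{\mathsf K}_t .
$$

By (8), replacing $\widehat H_t$ by $H_t$ costs $\prec\varepsilon n^{-1/2}$. Replacing $\widehat{\mathsf K}$ by $\mathsf K$ then gives $\mathbb P_n\zeta_A$. The error in this second replacement is a double average whose kernel has mean zero in each argument and has $L^q$ norms $O(p^{1/2})$. Apply (F4) twice off the diagonal and the triangle inequality on the diagonal. This bounds the error by $\prec p^{1/2}/n=\varepsilon n^{-1/2}$.

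Also $\|\zeta_A-\zeta_B\|_q\le K_qp^{1/2}\eta$, so (F4) gives $(\mathbb P_n-E)(\zeta_A-\zeta_B)\prec\eta\varepsilon$. Combining these bounds with (9) and a Taylor expansion of $\Psi$,
$$
\widehat\Psi(A)+\partial\widehat\Psi(A)(B-A)-(\mathbb P_n-E)\zeta_B\prec\eta^2+p^{-c}\varepsilon .\tag{10}
$$

Write the solution of (2) as $\widehat\Delta=-\widehat{\mathbf L}\widehat\Psi(A)$. Let $\mathbf L$ be the corresponding least squares operator built from $\mathbf D$, $\Omega$ and the constraint $B^\top\Delta=0$. By (7), (9) and Lemma 2(b), $\mathbf L$ is bounded and $\widehat{\mathbf L}-\mathbf L\prec p^{-c}$. Since $B-A$ satisfies the constraint in (2),
$$
A+\widehat\Delta-B=-\widehat{\mathbf L}\{\widehat\Psi(A)+\partial\widehat\Psi(A)(B-A)\}.\tag{11}
$$
The new error is therefore $\prec\eta^2+\varepsilon$. It becomes $\prec\varepsilon$ after a bounded number of steps, and a union bound keeps it there through all $\ell$ steps.

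At the final step, the left side of (11) is orthogonal to $A$, so its image under $\widehat P$ is $\prec\varepsilon^2$. Equations (10) and (11) now give
$$
\widehat PB-B=-(\mathbb P_n-E)\,\mathbf L\zeta_B+R_n,\qquad R_n\prec p^{-c}\varepsilon ,\tag{12}
$$
where the average is over $n\{1-o(1)\}$ observations.

**The covariance.** For uniformly bounded operators, write $\sim$ if their difference has Hilbert–Schmidt norm $o(p^{1/2})$. This relation is preserved by products, by bounded inverses and by bounded changes of bounded rank.

Lemma 2(a) gives $V_t\sim\Sigma$ uniformly in $t$. By (5), $\mathbf D\sim(\Delta\mapsto\Sigma\Delta D)$. The constraint $B^\top\Delta=0$ has codimension $d^2$, so
$$
\mathbf L\sim(\Xi\mapsto\Sigma^{-1}\Xi\Lambda^\top).
$$

Next, $\zeta_B$ differs from $X\chi_B^\top$ by a term with bounded second moment, where $\chi_B$ is $\chi$ with $\pi_{t,B}$ in place of $\pi_t$. Lemma 2(a) gives $\mathrm{cov}(\zeta_B)\sim\Sigma\otimes E(\chi_B^{\otimes2})$. With $\varpi_t=\int_0^t\pi_u\,du$, we have
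$$
\chi^{\otimes2}=\int(\psi^{\otimes2}-\psi\varpi_t^\top-\varpi_t\psi^\top)\,dN(t)+\int(\pi_t\varpi_t^\top+\varpi_t\pi_t^\top)Y(t)\,dt .
$$
Lemma 2(b) and $\pi_{t,B}\approx\pi_t$ thus give $E(\chi_B^{\otimes2})=E^*(\chi^{\otimes2})+o(1)$. We conclude that
$$
\mathrm{cov}(\mathbf L\zeta_B)\sim\Sigma^{-1}\otimes W .\tag{13}
$$

The traces of the two sides of (13) differ by $o(p)$. When $\widehat P$ has rank $d$,
$$
\|\widehat P-P_B\|_F^2=2\|(\widehat PB-B)(B^\top B)^{-1/2}\|_F^2 .
$$
The loss is at most $2p$, and the linear term in (12) has $L^4$ norm $O(\varepsilon)$. So events of probability $O(p^{-r})$, for large $r$, do not affect the risk. Since $B^\top B\to I$, (12) and (13) prove (ii).

For (iii), the average over rows of the squared norm of $n^{1/2}R_n$ tends to zero in probability. Each row of $\mathbf L\zeta_B$ has bounded third moments, so Lyapunov's theorem applies uniformly in $j$. By (13), the covariance of row $j$ differs from $(\Sigma^{-1})_{jj}W$ by an amount whose average over $j$ tends to zero. ∎

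## E Proof of Theorem 3

By Assumption 3 and positivity, $\mathcal I$ has a bounded inverse. Put $dM(t)=dN(t)-Y(t)\lambda_t(Z)\,dt$.

*Proof of (i).* Let $s_t^*=z-\nabla\log S_t$. Integration by parts gives $s_t=\Pi_ts_t^*$ and
$$
D_t=-\langle\lambda_t\,u\,\psi^\top\rangle_t,\qquad u=\nabla\log\lambda_t-(s_t^*-s_t).
$$
Let $u_J$ be the projection of $u$ onto the span of $\psi$ in $L^2(\bar G_t\lambda_tS_t\phi\,dz\,dt)$. Then $D\Omega^{-1}\psi=-u_J$, and
$$
\Lambda\chi=-\Big\{\int\bar G_t\langle\lambda_tu_J^{\otimes2}\rangle_t\,dt\Big\}^{-1}\Big\{\int u_J\,dM(t)+\int(I-\Pi_t)(\lambda_tu_J)\,Y(t)\,dt\Big\}.
$$

All the weights are comparable with $\phi\,dz\,dt$, uniformly in $\bar G$, and polynomials are dense for that measure. As $\min(k,J)\to\infty$, we therefore have $u_J\to\nabla\log\lambda$ and $(I-\Pi_t)(\lambda_tu_J)\to0$ in $L^2$, uniformly in $\bar G$. The martingale isometry gives $W-\mathcal I^{-1}\to0$. ∎

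*Proof of (ii).* We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The likelihood is bounded and Lipschitz in $B$. The gradient in $B$ of the log joint density of $B$ and the data is
$$
\mathsf S=-pB+\sum_{i=1}^nX_i\int\nabla\log\lambda_t(Z_i)^\top dM_i(t).
$$
Put $F=(I-\widetilde P)B$ and $v_p=\mathrm{tr}(\Sigma^{-1})\,\mathrm{tr}(\mathcal I^{-1})\asymp p$. Integrating by parts in $B$ with the data fixed gives
$$
-E_BE\,\mathrm{tr}(F^\top\Sigma^{-1}\mathsf S\,\mathcal I^{-1})=E_BE\,\mathrm{tr}\{\Sigma^{-1}(I-\widetilde P)\}\,\mathrm{tr}(\mathcal I^{-1})=v_p+O(1).
$$

Let $g_t=\lambda_tS_t|\mathcal I^{-1}\nabla\log\lambda_t|^2$, which is bounded. The martingale isometry gives
$$
E_BE\|\Sigma^{-1}\mathsf S\,\mathcal I^{-1}\|_F^2=O(p^2)+n\,E_BE\Big\{|\Sigma^{-1}X|^2\int G_t(X)g_t(Z)\,dt\Big\}.
$$
By Assumption 1, $|\Sigma^{-1}X|^2=\mathrm{tr}(\Sigma^{-1})+o(p)$ in $L^2$. By Lemma 2(b), the mean of the time integral is $\mathrm{tr}(\mathcal I^{-1})+o(1)$. Since $p=o(n)$, the right side is $nv_p\{1+o(1)\}$. The Cauchy–Schwarz inequality yields
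$$
E_BE\|F\|_F^2\ge\{1-o(1)\}\,v_p/n .
$$

Finally, $2\|F\|_F^2\le\|B\|^2\|\widetilde P-P_B\|_F^2$. For each $\gamma>0$, the event $\|B\|^2>1+\gamma$ contributes an amount exponentially small in $p$, which is negligible because $n\le p^{a_1}$. This proves (ii).

The last assertion follows from (i), (ii) and Theorem 2(ii), since the complement of $\mathcal B_p$ contributes $o(p/n)$ to the Bayes risk. ∎
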